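# Arm-Dependent Learning Rates with Resampling Counts for Follow-the-Perturbed-Leader

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-the-perturbed-leader (FTPL) selects arms without solving an optimization problem. Lee, Honda, Ito and Kim (2026) recently proved a best-of-both-worlds (BOBW) guarantee for FTPL with Pareto perturbations of any shape $\alpha>1$, where the coefficient of $\log T$ is of order $\frac{\alpha^4}{(\alpha-1)^2}\frac{K}{\Delta_{\min}}$. They left open how to obtain the optimal dependence on the gaps and how to analyze arm-dependent learning rates. We answer both questions with arm-dependent learning rates computed from geometric resampling counts. The resulting policy has $O(\sqrt{KT})$ adversarial regret for every fixed $\alpha>1$. It reduces the coefficient of $\log T$ to $O(\alpha\sum_{i\ne i^*}v_i/\Delta_i)$, where $v_i\le1$ bounds the second moment of the loss of arm $i$. The guarantee holds under general self-bounding constraints and extends to a broad class of Fréchet-type perturbations. The expected running time is $O(K\log K)$ per round.

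## 1 Introduction

In the multi-armed bandit problem, an agent chooses one of $K$ arms in each of $T$ rounds and sees only the loss of that arm. When the losses are i.i.d., the optimal regret is of order $\sum_{i\ne i^*}(\log T)/\Delta_i$, where $\Delta_i$ is the gap between arm $i$ and the best arm $i^*$ (Lai and Robbins, 1985). When an adversary chooses them, the minimax rate is $\sqrt{KT}$ (see Auer et al., 2002, for the lower bound). A policy that handles both regimes without knowing which one it faces has a best-of-both-worlds (BOBW) guarantee (Bubeck and Slivkins, 2012).

Follow-the-regularized-leader (FTRL) with the $1/2$-Tsallis entropy attains both rates (Zimmert and Seldin, 2021), and a variant also attains the optimal first-order bound (Zhang, 2026). For the $\gamma$-Tsallis entropy with $\gamma\ne1/2$, the known guarantees lose something in one regime. Arm-dependent learning rates give the sum of inverse gaps, but with an extra factor in the adversarial bound (Jin et al., 2023; Nguyen et al., 2025). A shared learning rate gives $\sqrt{KT}$, but with a worse dependence on the gaps (Ito et al., 2024).

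For follow-the-perturbed-leader (FTPL), the tail index $\alpha$ of the perturbation plays the role of $1/(1-\gamma)$ (Kim and Tewari, 2019). Both rates are known for $\alpha=2$ (Honda et al., 2023; Lee et al., 2024), and Lee et al. (2024) suggested arm-dependent learning rates as a route to other indices. Lee et al. (2026) obtained logarithmic regret for Pareto perturbations of every shape $\alpha>1$ through a shared adaptive learning rate. Their bound scales with $K/\Delta_{\min}$, even at $\alpha=2$. They noted this limitation and asked whether the stability of FTPL can be controlled when each arm has its own learning rate. Subsequent work has taken FTPL to other feedback models (Chen and Honda, 2026; Lee and Yoo, 2026).

**Contribution.** We give an FTPL policy that attains both $O(\sqrt{KT})$ regret and the optimal gap dependence of the $\log T$ term for every fixed $\alpha>1$. Throughout, let

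$$
a=\frac1\alpha,\qquad \kappa=\frac{\alpha^2}{\alpha-1}=\frac{\alpha}{1-a},\qquad \rho=\min\Big\{\frac{\alpha}{\alpha-1},\,1+\log K\Big\}.
$$

The table compares the orders of the bounds. The FTRL rows use $\gamma=1-a\ne1/2$.

| Policy | Adversarial regret | Coefficient of $\log T$ |
|---|---|---|
| FTRL (Jin et al., 2023) | $\sqrt{\kappa KT\log T}$ | $\kappa\sum_{i\ne i^*}1/\Delta_i$ |
| FTRL (Ito et al., 2024) | $\sqrt{\kappa KT}$ | $\kappa K/\Delta_{\min}$ |
| FTRL (Nguyen et al., 2025) | $\sqrt{KT\min\{\log T,K^\gamma\}}$ for fixed $\gamma$ | $\kappa\sum_{i\ne i^*}1/\Delta_i$ |
| FTPL, $\alpha=2$ (Lee et al., 2024) | $\sqrt{KT}$ | $\sum_{i\ne i^*}1/\Delta_i$ |
| Pareto FTPL (Lee et al., 2026) | $\kappa\sqrt{KT}$ | $\kappa^2K/\Delta_{\min}$ |
| **Pareto FTPL (Theorem 5)** | $\sqrt{\kappa\rho KT}$ | $\alpha\sum_{i\ne i^*}v_i/\Delta_i$ |

To our knowledge, this combination of rates was not known for any $\alpha\ne2$, either for FTPL or for the corresponding FTRL. Our coefficient of $\log T$ also stays bounded as $\alpha\to1$. The second moments $v_i\le1$ improve on the known FTPL coefficient even at $\alpha=2$.

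The policy builds on stability-penalty matching (Ito et al., 2024), in particular the coordinate-wise version with observed losses of Nguyen et al. (2025). It singles out one arm, in the spirit of the candidate arm of Dann et al. (2023). The new ingredients are a stability bound for perturbations of unequal scales and an update rule that needs neither the selection probabilities nor a surrogate for them.

## 2 Preliminaries

This section fixes the model and recalls the result that we improve.

### 2.1 Problem formulation

Let $K\ge2$. In round $t$, the environment chooses $\ell_t\in[0,1]^K$, possibly at random and depending on the history. The agent selects $i_t$ using the history and fresh randomness, and observes $\ell_{t,i_t}$. The pseudo-regret is

$$
\mathrm{Reg}(T)=\max_{i\in[K]}\mathbb E\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,i}).
$$

We write

$$
N_i=\mathbb E\sum_{t=1}^T\mathbf 1[i_t=i],\qquad Q_i=\mathbb E\sum_{t=1}^T\mathbf 1[i_t=i]\,\ell_{t,i}^2 .
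$$

The *adversarial regime* makes no further assumption. The *adversarial regime with a $(\Delta,C,T)$ self-bounding constraint* (Zimmert and Seldin, 2021) assumes

$$
\mathrm{Reg}(T)\ge\sum_i\Delta_iN_i-C \tag{1}
$$

for some $\Delta\in[0,1]^K$ and $C\ge0$. This covers i.i.d. losses with or without corruption. Like Lee et al. (2026), we assume that $\Delta$ has exactly one zero coordinate $i^*$, and we set $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$.

Let $v_i\le1$ be a constant that bounds the conditional expectation of $\ell_{t,i}^2$ given the history, for all $t$. The choice $v_i=1$ is always valid. Since $i_t$ and $\ell_t$ are conditionally independent, $Q_i\le v_iN_i$.

### 2.2 Follow-the-Perturbed-Leader

Given cumulative loss estimates $\hat L_t=\sum_{s<t}\hat\ell_s$ and *scales* $\beta_{t,i}>0$, which are inverse learning rates, FTPL selects

$$
i_t=\operatorname*{argmin}_{i\in[K]}\{\hat L_{t,i}-\beta_{t,i}r_{t,i}\}. \tag{2}
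$$

The $r_{t,i}$ are i.i.d. on $[0,\infty)$, with density $f$ and distribution function $F$. Let $\phi_i(L,\beta)$ be the probability that (2) selects $i$ in state $(L,\beta)$, and let $w_{t,i}=\phi_i(\hat L_t,\beta_t)$.

**Assumption 1.** There are $\alpha>1$ and $A\ge1$ such that

$$
\frac{\alpha F(z)}{A(1+z)^{\alpha+1}}\le f(z)\le\frac{A\alpha}{(1+z)^{\alpha+1}}\qquad\text{for all }z\ge0.
$$

The Pareto distribution $F(z)=1-(1+z)^{-\alpha}$ of Lee et al. (2026) satisfies this with $A=1$. The Fréchet distribution satisfies it with some $A$ depending on $\alpha$. The assumption also holds for any positive continuous density on $[0,\infty)$ that is of exact order $z^{-\alpha-1}$ at infinity, such as a generalized Pareto or folded Student-$t$ density.

The notation $\lesssim$ hides factors that depend only on $A$. For Pareto perturbations these factors are universal constants.

### 2.3 Stability-penalty matching with a shared learning rate

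Larger scales reduce the stability term of the regret, but each increase in scale incurs a penalty. Stability-penalty matching (SPM) chooses the increase so that the two costs have the same order. Lee et al. (2026, Theorem 4) apply SPM to one scale shared by all arms. For Pareto perturbations they obtain $O(\kappa\sqrt{KT})$ regret in the adversarial regime and

$$
O\Big(\frac{\kappa^2K\log T}{\Delta_{\min}}+\sqrt{\frac{C\kappa^2K\log T}{\Delta_{\min}}}+c(\alpha,K)\Big) \tag{3}
$$

under (1), where $c(\alpha,K)$ does not depend on $T$. Our proofs do not use this result.

## 3 Arm-dependent learning rates for FTPL in multi-armed bandits

We first describe the loss estimator and the stability bound, and then derive the policy from them.

### 3.1 FTPL with geometric resampling

Geometric resampling (Neu and Bartók, 2016) reruns (2) with fresh perturbations until it returns $i_t$ again. Given $i_t=i$, the number of trials $M_t$ is geometric on $\{1,2,\dots\}$ with parameter $w_{t,i}>0$. Its mean is $1/w_{t,i}$ and its second moment is at most $2/w_{t,i}^2$. Hence $\hat\ell_t=M_t\ell_{t,i_t}e_{i_t}$ is unbiased, where $e_i$ is the $i$-th unit vector, and $\mathbb E[M_t]=K$.

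A direct implementation takes expected time $O(K^2)$. Chen et al. (2025) reduced this to $O(K\log K)$ for equal scales by conditioning the perturbations. A related rejection sampler, given in Appendix A, handles unequal scales without introducing bias.

**Lemma 1.** If $F$ and $F^{-1}$ can be evaluated in constant time, then $M_t$ can be generated with exactly the above conditional distribution in expected time $O(K\log K)$.

### 3.2 Stability with unequal scales

Fix a state $(L,\beta)$ and write $w_i=\phi_i(L,\beta)$. With $y_+=\max\{y,0\}$, define

$$
X_i=\beta_ir_i-L_i,\qquad Z_i=\max_{k\ne i}X_k,\qquad Y_i=\beta_i+(Z_i+L_i)_+,\qquad z_i=\frac{\mathbb E[Y_i^{-\alpha-1}]}{\mathbb E[Y_i^{-\alpha}]}.
$$

**Lemma 2.** Let $b=\min_k\beta_k$.

1. For all $i$ and $u\ge0$, we have $w_i-\phi_i(L+ue_i,\beta)\le2A^2\alpha\,u\,w_iz_i$.
2. We have $\sum_iz_i\le4A\rho K^{1-a}/b$.
3. If an arm $j$ has $\beta_j=b$ and $w_j\ge1/2$, then $z_i\le40A^2w_i^a/\beta_i$ for all $i\ne j$.

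Part 2 extends the rank-based bounds of Honda et al. (2023) and Lee et al. (2024) to arbitrary scales. The key is to rank the arms by $L_i+\beta_i$ instead of $L_i$.

Part 3 is the bound that arm-by-arm SPM needs, and it can fail if $\beta_j>b$. For example, take two arms with Pareto perturbations and $L_1=L_2$. As $\beta_1/\beta_2\to\infty$, we have $w_2\to0$ but $\beta_2z_2\to1-a$. Our policy therefore gives the smallest scale to the most frequently selected arm, which we call the *anchor*.

### 3.3 Learning rates with resampling counts for stability-penalty matching

The policy runs in phases $m=0,1,\dots$, and phase $m$ ends after $2^m$ selections of arms other than its anchor. During phase $m$, every scale is at least

$$
b_m=\max\{\alpha,\,b(2^m)\},\qquad\text{where}\quad b(s)=\alpha K^{\frac12-a}\sqrt{\rho s/\kappa}. \tag{4}
$$

Through part 2 of Lemma 2, this floor controls the rounds in which the anchor does not dominate.

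In the other rounds, part 3 shows that selecting a non-anchor arm $i$ has stability cost of order $\ell_{t,i}\min\{1,\alpha\ell_{t,i}w_{t,i}^{a-1}/\beta_{t,i}\}$. We replace $1/w_{t,i}$ by $M_t$. Writing $j_t$ for the anchor in round $t$, we set

$$
x_t=\mathbf 1[i_t\ne j_t]\,\min\Big\{1,\ \frac{\alpha\,\ell_{t,i_t}M_t^{1-a}}{\beta_{t,i_t}}\Big\}. \tag{5}
$$

Multiplying the scale of $i_t$ by $\exp(x_t^2/\kappa)$ incurs a penalty of the matching order.

> **Algorithm 1: FTPL with arm-dependent SPM learning rates**
>
> Start with $\hat L=0$ and $\beta=0$. For each phase $m=0,1,2,\dots$:
>
> 1. Let the anchor $j$ be an arm selected most often so far, with ties broken by index.
> 2. Set $\beta_j\leftarrow b_m$, and set $\beta_i\leftarrow\max\{\beta_i,b_m\}$ for $i\ne j$.
> 3. Play rounds as follows until arms other than $j$ have been selected $2^m$ times in this phase.
>    - Select $i_t$ by (2) and observe $\ell_{t,i_t}$.
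>    - Generate $M_t$ and compute $x_t$ by (5).
>    - Update $\hat L_{i_t}\leftarrow\hat L_{i_t}+M_t\ell_{t,i_t}$ and $\beta_{i_t}\leftarrow\beta_{i_t}\exp(x_t^2/\kappa)$.

The policy does not use $T$, $C$, $\Delta$, $v$ or $A$. Let $\bar m$ be the phase that contains round $T$. The next two lemmas, like Lemma 2, are proved in Appendix B.

**Lemma 3.** Algorithm 1 satisfies

$$
\mathrm{Reg}(T)\lesssim\mathbb E\sum_{t=1}^T\ell_{t,i_t}x_t+\mathbb E\sqrt{\kappa\rho K2^{\bar m}}+\kappa K.
$$

**Lemma 4.** For any arm $i^*$ and any real $S\ge1+\sum_{i\ne i^*}N_i$, we have $\mathbb E[2^{\bar m}]\le10S$ and

$$
\mathbb E\sum_{t=1}^T\ell_{t,i_t}x_t\lesssim\sqrt{\kappa KS}+\sqrt{\alpha\log(1+T/S)}\sum_{i\ne i^*}\sqrt{Q_i}.
$$

The parameter $S$ appears only in the analysis. Taking $S$ of order $T$ removes the logarithm, while a smaller $S$ yields the gap-dependent bound.

**Theorem 5.** Under Assumption 1, for any $\alpha>1$ and $T\ge1$, Algorithm 1 satisfies both of the following bounds. In the adversarial regime,

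$$
\mathrm{Reg}(T)\lesssim\sqrt{\kappa\rho KT}.
$$

In the adversarial regime with a $(\Delta,C,T)$ self-bounding constraint,

$$
\mathrm{Reg}(T)\lesssim W+\sqrt{CW},
$$

where

$$
W=\omega\log\Big(1+\frac{\Delta_{\min}T}{C+B}\Big)+B,\qquad \omega=\alpha\sum_{i\ne i^*}\frac{v_i}{\Delta_i},\qquad B=\frac{\kappa\rho K}{\Delta_{\min}}.
$$

Since $\rho\le\kappa/\alpha$, the adversarial bound improves that of Lee et al. (2026) by a factor of at least $\sqrt\alpha$. Also $\omega\le B\le\kappa^2K/(\alpha\Delta_{\min})$. So for $T\ge2$ the second bound implies (3) for all parameter values, without the term $c(\alpha,K)$. The refined argument of the logarithm has the form obtained for FTRL by Masoudian and Seldin (2021) and Ito et al. (2024).

The gain in the coefficient of $\log T$ can be of order $K$. If one gap is $1/K$ and the others are $1/2$, the coefficient falls from order $K^2$ to order $K$.

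For fixed $\alpha$, the order of $\omega$ cannot be improved in general. Consider Bernoulli losses with means $\mu_{i^*}<\mu_i\le\min\{2\mu_{i^*},1/2\}$, so that $v_i=\mu_i$. Then

$$
\mathrm{kl}(\mu_i,\mu_{i^*})\le\frac{\Delta_i^2}{\mu_{i^*}(1-\mu_{i^*})}\le\frac{4\Delta_i^2}{v_i}.
$$

By Lai and Robbins (1985), every consistent policy has $\liminf_T\mathrm{Reg}(T)/\log T\ge\sum_{i\ne i^*}\Delta_i/\mathrm{kl}(\mu_i,\mu_{i^*})$, which is at least $\omega/(4\alpha)$ here. Log-barrier FTRL can adapt further to the variances, but its known worst-case bound is $\sqrt{KT\log T}$ (Ito et al., 2022).

Finally, the learning-rate update takes constant time within a phase. By Lemma 1, a round takes expected time $O(K\log K)$, as in Lee et al. (2026).

## 4 Conclusion and future work

Arm-dependent learning rates give FTPL minimax adversarial regret together with the optimal gap dependence of the logarithmic term, for every tail index $\alpha>1$. The rates can be computed from the counts that geometric resampling already produces.

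Three questions remain. First, the horizon-independent term $B$ still scales with $K/\Delta_{\min}$, and it also enters through $\sqrt{CB}$. The bound for $1/2$-Tsallis FTRL has no such term. Second, we assume a unique optimal arm, which Jin et al. (2023) avoid for FTRL. Third, we do not know whether the factor $\alpha$ in $\omega$ is necessary for large $\alpha$.

## Appendix A. Details on geometric resampling

**Proof of Lemma 1.** Fix the state $(L,\beta)$ and the selected arm $i$. For $u\in(0,1)$, let

$$
g(u)=\prod_{k\ne i}F\Big(\frac{\beta_iF^{-1}(1-u)-L_i+L_k}{\beta_k}\Big).
$$

This function is nonincreasing, has integral $w_i$, and takes $O(K)$ time to evaluate.

Let $n=\lceil\log_2K\rceil$. Define $\bar g=1$ on $(0,2^{-n}]$, and $\bar g=g(2^{-k})$ on $(2^{-k},2^{-k+1}]$ for $k=1,\dots,n$. Then $g\le\bar g\le1$, and constructing $\bar g$ takes $O(K\log K)$ time. Since $2^{-k}g(2^{-k})\le2\int_{2^{-k-1}}^{2^{-k}}g$, we have

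$$
p_i:=\int_0^1\bar g\le\frac1K+2w_i .
$$

Start from $M=0$ and repeat the following iteration. Add an independent geometric variable with parameter $p_i$ to $M$, generating it by inversion. Then draw $u$ with density $\bar g/p_i$, and stop with probability $g(u)/\bar g(u)$.

Each iteration stops with probability $w_i/p_i$. Thus $M$ is the time of the first retained success in a sequence of Bernoulli($p_i$) trials whose successes are independently retained with probability $w_i/p_i$. It is therefore geometric with parameter $w_i$.

Averaged over the selected arm, the expected number of iterations is $\sum_iw_i(p_i/w_i)\le3$. Each iteration takes $O(K)$ time. ∎

## Appendix B. Proofs of the lemmas on regret

### B.1 Consequences of Assumption 1

Let $\pi(z)=(1+z_+)^{-\alpha}$. For every real $z$,

$$
\frac{\pi(z)}{2A}\le1-F(z)\le A\pi(z),\qquad f(z)\le A\alpha\,\pi(z)^{1+a}\le2A^2\alpha\,(1-F(z)). \tag{6}
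$$

The upper tail bound follows by integrating the upper bound on $f$. The lower tail bound is trivial if $F(z)=0$. Otherwise $-\log F(z)=\int_z^\infty f/F\ge\pi(z)/A$, and we use $1-e^{-u}\ge u/2$ on $[0,1]$. The bounds on $f$ follow from Assumption 1 and the lower tail bound.

For $p,c>0$, direct integration gives $\int_0^\infty\min\{p,cz^{-\alpha}\}\,dz=(\kappa/\alpha)c^ap^{1-a}$. Integrating tail probabilities, we obtain for every event $\mathcal E$

$$
\mathbb E[r_i\mathbf 1_{\mathcal E}]\le\frac{A\kappa}{\alpha}\Pr[\mathcal E]^{1-a},\qquad\mathbb E\max_ir_i\le\frac{A\kappa}{\alpha}K^a. \tag{7}
$$

In a fixed state, put $U_i=\pi((Z_i+L_i)/\beta_i)=(\beta_i/Y_i)^\alpha$. Since $r_i$ is independent of $Z_i$,

$$
w_i=\mathbb E\Big[1-F\Big(\frac{Z_i+L_i}{\beta_i}\Big)\Big]\ge\frac{\mathbb E[U_i]}{2A}. \tag{8}
$$

### B.2 Proof of Lemma 2

**Part 1.** By (6), (8) and the monotonicity of $\pi$,

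$$
w_i-\phi_i(L+ue_i,\beta)=\mathbb E\int_0^u\frac1{\beta_i}f\Big(\frac{Z_i+L_i+s}{\beta_i}\Big)ds\le\frac{A\alpha u}{\beta_i}\mathbb E[U_i^{1+a}].
$$

The right side equals $A\alpha uz_i\,\mathbb E[U_i]$, which is at most $2A^2\alpha uw_iz_i$ by (8).

**Part 2.** Let $c_k=L_k+\beta_k$, and let $\sigma_i$ be the rank of $c_i$ in increasing order, with ties broken by index. We show that $z_i\le4A/(b\sigma_i^a)$. If $\sigma_i=1$, this follows from $Y_i\ge b$. Assume that $\sigma_i\ge2$.

The distribution function of $Y_i=\max\{\beta_i,Z_i+c_i\}$ is

$$
H(y)=\mathbf 1[y\ge\beta_i]\prod_{k\ne i}F(\zeta_k(y)),\qquad\zeta_k(y)=\frac{y-c_i+L_k}{\beta_k}.
$$

If $\sigma_k<\sigma_i$, then $1+\zeta_k(y)\le y/\beta_k$. Wherever $F(\zeta_k(y))>0$, Assumption 1 therefore gives, almost everywhere,

$$
\frac{d}{dy}\log F(\zeta_k(y))\ge\frac{\alpha\beta_k^\alpha}{Ay^{\alpha+1}}\ge\frac{\alpha b^\alpha}{Ay^{\alpha+1}}.
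$$

So $F(\zeta_k(y))\exp(b^\alpha y^{-\alpha}/A)$ is nondecreasing on $y>0$. The other factors of $H$ are also nondecreasing. Hence

$$
H(y)=e^{-\lambda y^{-\alpha}}h(y),\qquad\lambda=(\sigma_i-1)b^\alpha/A,
$$

where $h$ is nonnegative, nondecreasing and tends to $1$.

Let $V$ have density $\alpha\lambda y^{-\alpha-1}e^{-\lambda y^{-\alpha}}$ on $y>0$. Using $\mathbb E[Y_i^{-s}]=s\int_0^\infty y^{-s-1}H(y)\,dy$, we get

$$
z_i=\frac{\alpha+1}{\alpha}\cdot\frac{\mathbb E[h(V)/V]}{\mathbb E[h(V)]}\le2\,\mathbb E[1/V]\le2\lambda^{-a}\le\frac{4A}{b\sigma_i^a}.
$$

The first inequality holds because a nondecreasing and a nonincreasing function of $V$ have nonpositive covariance. The second is Jensen's inequality, as $\lambda V^{-\alpha}$ is standard exponential.

It remains to show $\sum_{\sigma\le K}\sigma^{-a}\le\rho K^{1-a}$. Comparison with an integral bounds the sum by $K^{1-a}/(1-a)$. The inequality $\sigma^{-a}\le K^{1-a}/\sigma$ bounds it by $K^{1-a}(1+\log K)$.

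**Part 3.** Let $y_0=\beta_i+(L_i-L_j)_+$. Since $Z_i\ge X_j\ge-L_j$, we have $Y_i\ge y_0$ and thus $z_i\le1/y_0$.

Set $\xi=4Ab-L_j$. By (6), $\Pr[X_j>\xi]\le A(1+4A)^{-\alpha}\le1/4$. When $j$ is selected, $Z_i=X_j$, so $\Pr[Z_i\le\xi]\ge w_j-1/4\ge1/4$. By independence, (6) and $b\le y_0$,

$$
w_i\ge\frac14\Pr[X_i>\xi]\ge\frac1{8A}\,\pi\Big(\frac{4Ab+L_i-L_j}{\beta_i}\Big)\ge\frac1{8A}\Big(\frac{\beta_i}{5Ay_0}\Big)^\alpha.
$$

Raising both sides to the power $a$ gives $1/y_0\le40A^2w_i^a/\beta_i$. ∎

### B.3 Proof of Lemma 3

**Regret decomposition.** Following the potential-based analysis of Abernethy et al. (2015), let

$$
\Phi(L,\beta)=\mathbb E_r\max_i(\beta_ir_i-L_i),
$$

so that $\partial\Phi/\partial L_i=-\phi_i$. Let $\beta_t^+$ be the scale vector just after the multiplicative update of round $t$, and let $\beta_0^+=0$. Define

$$
\begin{aligned}
D_t&=\Phi(\hat L_{t+1},\beta_t)-\Phi(\hat L_t,\beta_t)+\langle w_t,\hat\ell_t\rangle,\\
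P_t&=\Phi(\hat L_{t+1},\beta_t^+)-\Phi(\hat L_{t+1},\beta_t),\\
J_t&=\Phi(\hat L_t,\beta_t)-\Phi(\hat L_t,\beta_{t-1}^+).
\end{aligned}
$$

The sum of these terms over $t\le T$ telescopes to $\Phi(\hat L_{T+1},\beta_T^+)+\sum_t\langle w_t,\hat\ell_t\rangle$. The perturbations are nonnegative, so $\Phi(\hat L_{T+1},\beta_T^+)\ge-\hat L_{T+1,i}$ for every $i$. Unbiasedness then gives

$$
\mathrm{Reg}(T)\le\mathbb E\sum_{t=1}^T(D_t+P_t+J_t). \tag{9}
$$

**Phase changes.** The term $J_t$ vanishes unless round $t$ starts a phase. At the start of phase $m$, no scale increases by more than $b_m-b_{m-1}$, where $b_{-1}=0$. Lowering a scale cannot increase $\Phi$. By (7) and (4),

$$
\sum_tJ_t\le b_{\bar m}\,\mathbb E\max_ir_i\lesssim\kappa K+\sqrt{\kappa\rho K2^{\bar m}}. \tag{10}
$$

For the next two steps, fix a round $t$ in phase $m$. Write $\mathbb E_t$ for expectation given the history and $\ell_t$, and drop the index $t$ from $\hat L,\beta,w,\ell,j$ and $M$. By construction, $\beta_j=b_m=\min_i\beta_i\ge\alpha$.

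For $i\ne j$, let

$$
\bar x_i=\min\{1,\ \alpha\ell_iw_i^{a-1}/\beta_i\}.
$$

Given $i_t=i$, each value of $M$ has probability at most $w_i$. So $M\ge1/(2w_i)$ with probability at least $1/2$, and on this event $x_t\ge\bar x_i/2$. Therefore

$$
\sum_{i\ne j}w_i\ell_i\bar x_i\le4\,\mathbb E_t[\ell_{i_t}x_t]. \tag{11}
$$

**Stability analysis.** If $i_t=i$, part 1 of Lemma 2 gives

$$
D_t=\int_0^{\ell_iM}\big(w_i-\phi_i(\hat L+ue_i,\beta)\big)du\le\min\{w_i\ell_iM,\ A^2\alpha w_iz_i\ell_i^2M^2\}.
$$

Using the first two moments of $M$, we obtain

$$
\mathbb E_t\big[\mathbf 1[i_t=i]D_t\big]\le\min\{w_i\ell_i,\ 2A^2\alpha\ell_i^2z_i\}. \tag{12}
$$

Let $\varepsilon=e^{-2A^2}/2$.

*Case 1: $1-w_j>\varepsilon$.* By (12) and part 2 of Lemma 2,

$$
\mathbb E_t[D_t]\lesssim\frac{\alpha\rho K^{1-a}}{b_m}\lesssim(1-w_j)\frac{\alpha\rho K^{1-a}}{b_m}.
$$

*Case 2: $1-w_j\le\varepsilon$.* For $i\ne j$, part 3 of Lemma 2 shows that (12) is $\lesssim w_i\ell_i\bar x_i$. It remains to treat the anchor.

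Let $\nu=2A^2\alpha/b_m\le2A^2$, and let $F_k$ be the distribution function of $X_k$. By (6), $F_k'\le\nu(1-F_k)$. The density of $Z_j$ at $y$ is thus at most

$$
\nu\sum_{k\ne j}(1-F_k(y))\prod_{l\ne j,k}F_l(y)\le\nu\Pr[Z_j>y],
$$

because the sum is the probability that exactly one $X_k$ with $k\ne j$ exceeds $y$. It follows that $\Pr[Z_j>y-u]\le e^{\nu u}\Pr[Z_j>y]$ for $u\ge0$. Averaging over $y=X_j$ gives

$$
1-\phi_j(\hat L+ue_j,\beta)\le e^{\nu u}(1-w_j).
$$

Hence, when $i_t=j$,

$$
D_t\le(1-w_j)\int_0^M(e^{\nu u}-1)\,du\le(1-w_j)\,\nu M^2e^{2A^2M}.
$$

Given $i_t=j$, we have $\Pr[M=n]\le\varepsilon^{n-1}$. So $M^2e^{2A^2M}$ has conditional expectation at most $e^{2A^2}\sum_{n\ge1}n^22^{1-n}\lesssim1$. The anchor therefore contributes $\lesssim(1-w_j)\alpha/b_m$.

In both cases,

$$
\mathbb E_t[D_t]\lesssim\sum_{i\ne j}w_i\ell_i\bar x_i+(1-w_j)\frac{\alpha\rho K^{1-a}}{b_m}. \tag{13}
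$$

**Penalty analysis.** If $i_t=j$, then $P_t=0$. Suppose that $i_t=i\ne j$, fix $M$, and let $\delta=x_t^2/\kappa\le1/\alpha$. Let $\mathcal E$ be the event, over fresh perturbations, that $i$ is selected in state $(\hat L_{t+1},\beta_t^+)$.

Only coordinate $i$ has changed, and its loss estimate has not decreased. By (6), (8) and the inequality $\pi(e^{-\delta}z)\le e^{\alpha\delta}\pi(z)$,

$$
\Pr[\mathcal E]\le Ae^{\alpha\delta}\,\mathbb E[U_i]\le2eA^2w_i .
$$

The change of scale raises the maximum inside $\Phi$ by at most $(e^\delta-1)\beta_ir_i\mathbf 1_{\mathcal E}$. Using $e^\delta-1\le2\delta$, then (7), and then (5), we get

$$
P_t\lesssim\frac{x_t^2\beta_iw_i^{1-a}}{\alpha}\le\ell_ix_t(Mw_i)^{1-a}\le\ell_i\bar x_i\max\{1,Mw_i\}^2 .
$$

The last step uses $x_t\le\bar x_i\max\{1,Mw_i\}$. Given $i_t=i$, the expectation of $\max\{1,Mw_i\}^2$ is at most $3$. Hence

$$
\mathbb E_t[P_t]\lesssim\sum_{i\ne j}w_i\ell_i\bar x_i. \tag{14}
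$$

**Summation.** Since $1-w_j=\mathbb E_t\,\mathbf 1[i_t\ne j]$ and phase $m$ has at most $2^m$ non-anchor rounds, the last term of (13) has expected total at most

$$
\mathbb E\sum_{m\le\bar m}2^m\,\frac{\alpha\rho K^{1-a}}{b(2^m)}=\mathbb E\sum_{m\le\bar m}\sqrt{\kappa\rho K2^m}\lesssim\mathbb E\sqrt{\kappa\rho K2^{\bar m}}.
$$

Substituting this and (10), (11), (13), (14) into (9) proves the lemma. ∎

### B.4 Proof of Lemma 4

Let $\hat N=\sum_{t\le T}\mathbf 1[i_t\ne i^*]$ and $\theta=2+10\hat N$, so that $\mathbb E[\theta]\le10S$. We first prove three facts that hold on every sample path.

**(a) The last phase satisfies $2^{\bar m}\le2+8\hat N\le\theta$.** This is clear if $\bar m\le1$. Otherwise phase $m=\bar m-1\ge1$ was completed. If its anchor was $i^*$, then $\hat N\ge2^m$. If not, $i^*$ was selected in at most half of the rounds before that phase. There were at least $2^{m-1}$ such rounds, so $\hat N\ge2^{m-2}$. In both cases $2^{\bar m}\le8\hat N$.

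This proves the first claim of the lemma. It also shows that there are at most $2\theta$ non-anchor rounds.

**(b) If $\theta<t\le T$, then $j_t=i^*$.** Suppose that $j_t\ne i^*$. Before the current phase, $i^*$ was selected no more often than $j_t$, hence at most $\hat N$ times. Within the phase it is selected at most $2^{\bar m}$ times. The other arms account for at most $\hat N$ rounds. Thus $t\le2\hat N+2^{\bar m}\le\theta$.

**(c) Growth of a scale.** Let $t_1<\dots<t_n$ be rounds in which arm $i$ is selected and $u\le\beta_{t_k,i}<u'$. Suppose that its scale is not lowered between $t_1$ and $t_n$. The update rule gives $u'>\beta_{t_n,i}\ge u\exp(\sum_{k<n}x_{t_k}^2/\kappa)$. Since $x_{t_n}\le1$,

$$
\sum_{k\le n}x_{t_k}^2\le1+\kappa\log(u'/u). \tag{15}
$$

Now define the increasing deterministic threshold

$$
\bar b(t)=b(S)\,(1+t/S)^{2(1-a)},
$$

and split the non-anchor rounds $t\le T$ into three sets.

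**The set $\mathcal T_1$: rounds with $\beta_{t,i_t}\ge\bar b(t)$.** In these rounds, (5) gives

$$
x_t\le\frac{\alpha}{b(S)}\Big(\frac{M_t}{(1+t/S)^2}\Big)^{1-a}.
$$

We apply Hölder's inequality jointly over rounds and sample paths. Using $\mathbb E|\mathcal T_1|\le20S$, $\mathbb E[M_t]=K$ and $\sum_{t\ge1}(1+t/S)^{-2}\le S$, we obtain

$$
\mathbb E\sum_{t\in\mathcal T_1}x_t\le\frac{\alpha}{b(S)}(20S)^a(KS)^{1-a}\le20\sqrt{\kappa KS}.
$$

**The set $\mathcal T_2$: rounds with $t>\theta$ and $b(S)\le\beta_{t,i_t}<\bar b(t)$.** By (b), the selected arm in such a round is not $i^*$. Only the scale of an anchor is ever lowered, so no arm $i\ne i^*$ has its scale lowered between two such rounds. By (15) and $\kappa(1-a)=\alpha$,

$$
\sum_{t\in\mathcal T_2:\,i_t=i}x_t^2\le1+2\alpha\log(1+T/S).
$$

The Cauchy–Schwarz inequality for each arm, followed by Jensen's inequality, yields

$$
\mathbb E\sum_{t\in\mathcal T_2}\ell_{t,i_t}x_t\le\sqrt{1+2\alpha\log(1+T/S)}\sum_{i\ne i^*}\sqrt{Q_i}.
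$$

Since $\sum_{i\ne i^*}\sqrt{Q_i}\le\sqrt{KS}$, the right side is at most

$$
\sqrt{KS}+\sqrt{2\alpha\log(1+T/S)}\sum_{i\ne i^*}\sqrt{Q_i}.
$$

**The set $\mathcal T_3$: the remaining rounds.** Such a round has $\beta_{t,i_t}<\bar b(t)$, and either $t\le\theta$ or $\beta_{t,i_t}<b(S)$. If it lies in phase $m$, then $b(2^m)\le\beta_{t,i_t}<\bar b(\theta)$.

No scale is lowered within a phase. By (15), the sum of $x_t^2$ over these rounds of phase $m$ is, for each arm, at most

$$
1+\Big(\frac\kappa2\log\frac S{2^m}+2\alpha\log\Big(1+\frac\theta S\Big)\Big)_+\le1+\kappa\sqrt{\frac S{2^m}}+\frac{2\alpha\theta}S .
$$

Phase $m$ contains at most $2^m$ of these rounds. By the Cauchy–Schwarz inequality and (a),

$$
\begin{aligned}
\sum_{t\in\mathcal T_3}x_t&\le\sum_{m\le\bar m}\sqrt{2^mK\Big(1+\kappa\sqrt{S/2^m}+2\alpha\theta/S\Big)}\\
&\lesssim\sqrt{K\theta}+\sqrt{\kappa K}\,(S\theta)^{1/4}+\theta\sqrt{\alpha K/S}.
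\end{aligned}
$$

By Jensen's inequality, $\mathbb E[\theta]\le10S$ and $\alpha\le\kappa$, the expectation of the right side is $\lesssim\sqrt{\kappa KS}$.

Adding the three contributions, with $\ell_{t,i_t}\le1$ on $\mathcal T_1$ and $\mathcal T_3$, proves the lemma. ∎

## Appendix C. Proof of Theorem 5

Lemmas 3 and 4 show that, for any arm $i^*$ and any $S\ge1+\sum_{i\ne i^*}N_i$,

$$
\mathrm{Reg}(T)\lesssim\kappa K+\sqrt{\kappa\rho KS}+\sqrt{\alpha\log(1+T/S)}\sum_{i\ne i^*}\sqrt{Q_i}. \tag{16}
$$

### C.1 Adversarial regime

If $T\le\kappa K$, then $\mathrm{Reg}(T)\le T\le\sqrt{\kappa KT}$. Otherwise take any $i^*$ and $S=T+1$ in (16). We have $\kappa K\le\sqrt{\kappa KT}$, $\sum_i\sqrt{Q_i}\le\sqrt{KT}$ and $\alpha\le\kappa\rho$. So every term is $\lesssim\sqrt{\kappa\rho KT}$.

### C.2 Adversarial regime with self-bounding constraint

Let $R=\mathrm{Reg}(T)$. We may assume $R\ge0$, as the claim is trivial otherwise. By (1), $\sum_i\Delta_iN_i\le R+C$. Since $B/\Delta_{\min}\ge1$, the choice

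$$
S=\frac{R+C+B}{\Delta_{\min}}
$$

is admissible in (16). With this choice,

$$
\kappa K\le B,\qquad\kappa\rho KS=B(R+C+B),\qquad\frac TS\le\frac{\Delta_{\min}T}{C+B}.
$$

By $Q_i\le v_iN_i$ and the Cauchy–Schwarz inequality,

$$
\sqrt\alpha\sum_{i\ne i^*}\sqrt{Q_i}\le\sqrt{\alpha\sum_{i\ne i^*}\frac{v_i}{\Delta_i}}\ \sqrt{\sum_{i\ne i^*}\Delta_iN_i}\le\sqrt{\omega(R+C)}.
$$

Substituting into (16) gives $R\le c\,(W+\sqrt{WR}+\sqrt{WC})$, where $c$ depends only on $A$. Since $c\sqrt{WR}\le R/2+c^2W/2$, we conclude that $R\lesssim W+\sqrt{CW}$. ∎
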